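# The Price of a Safe Region: Sharp Worst-Case Bounds for State-Based Action Repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Action Repetition (SAR) holds an action until the state leaves a ball, whereas duration-based methods such as FiGAR-C hold it for a chosen time. SAR learns the radius of the ball, but the norm is fixed without reference to the reward. We ask how much SAR can lose when the norm is wrong. For controlled diffusions with quadratic regret and a large budget of decision steps, we prove that the best SAR policy has at most **5/3** times the regret of the best FiGAR-C policy, for every norm and in every dimension. The constant is sharp for each norm in the plane. We also determine the worst case over norms for every local loss matrix: the worst region is a slab across the direction that matters least. The bound extends to all convex losses. With Gaussian kicks and a time scale $\delta>0$, the sharp constant becomes $2-\delta/m$, where $m$ is the mean holding time. Finally, a suitable mixture of time and distance beats the clock for every norm.

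## 1 Introduction

A reinforcement learning agent in continuous time must decide when to act, and frequent decisions are costly. Park, Kim and Kim [14] showed that in stochastic environments the variance of the policy gradient estimator can grow in proportion to the number of decision steps. Action repetition keeps this number small.

There are two basic ways to end a repetition. FiGAR [17] and its continuous version FiGAR-C [14] use a clock. SAR [14] uses a *safe region*, which is a ball around the state where the action was chosen. Park et al. construct an environment in which SAR needs a bounded number of decisions and FiGAR-C needs arbitrarily many.

In that environment, every change of state matters. In general, the distance that triggers SAR can be unrelated to the reward. The implementation in [14] uses one $\ell_1$ norm on normalized states for all tasks, with up to 111 coordinates. The agent may therefore react to irrelevant coordinates while a relevant one drifts away. This raises the opposite question:

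> *With the same number of decision steps, how much worse than a clock can a safe region be?*

One might expect the answer to depend on the dimension or on how badly the norm is matched to the task. We show that it is bounded by a small absolute constant, which we identify.

Our contributions are as follows.

- We find the exact worst case over all norms for Brownian noise and any quadratic loss (Theorem 1), and extend the bound to convex losses (Theorem 2).
- We compare the optimal SAR and FiGAR-C policies in nonlinear controlled diffusions, where both may adapt to the state. The limiting regret ratio is at most $5/3$, and this is sharp (Theorem 3 and Proposition 6).
- We give a sharp non-asymptotic bound for Gaussian kicks at every $\delta>0$ (Theorem 4). We also show that the variant $\lambda$-SAR can remove the loss for every norm (Proposition 5).

## 2 Related Work

**Action repetition.** Park et al. [14] compare SAR and FiGAR-C experimentally, including an ablation of the $\ell_1$ and $\ell_2$ norms. They also introduce $\lambda$-SAR, which combines distance and elapsed time, for non-Markovian environments. They give no bound on what SAR can lose.

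**Event-triggered sampling.** For scalar Brownian motion, a threshold has one third of the cost of periodic sampling at the same rate [4]. For isotropic noise and cost in dimension $k$, the Euclidean ball achieves the ratio $k/(k+2)$ (see [12]). For general quadratic costs, the optimal region is an ellipsoid [10, 2]. Related optimality results hold for the discretization of stochastic integrals [6, 7], where limits of the form in Theorem 3 are familiar. Rules designed to be at least as good as periodic sampling are called *consistent* [3].

The closest work concerns regions that are not optimal. Simulations in [8] suggested that the choice of $\ell_p$ norm is immaterial. Meister and Allgöwer [12] refuted this by proving that the maximum norm loses to periodic sampling in high dimension, following a similar result for consensus [13]. They leave the theory of other norms open. We know of no earlier upper bound on the loss that holds for all norms.

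**Exit times.** We use Payne's gradient estimate for the mean exit time [15]. The idea of using it to compare a convex domain with a slab is due to Payne and Sperb [16, 18]. For general domains, the $j$-th moment of the exit time is at most $j!$ times the $j$-th power of the largest mean exit time [5, Lemma 4.1]. Theorem 2 gives the sharp replacement for symmetric convex domains. Our problem also involves the position of the path before it exits, which we control with Gaussian inequalities [1, 9] and an additional geometric estimate (Lemma 8).

## 3 Preliminaries

**Environment.** The state $s(t)\in\mathbb R^n$ starts at a fixed point and follows

$$ds=F(s,a)\,dt+\sigma(s)\,dW,$$

where $W$ is a standard Brownian motion in $\mathbb R^k$. The action set $\mathcal A$ is compact, and $F$ and $\sigma$ are bounded and Lipschitz. The optimal feedback $\mu:\mathbb R^n\to\mathcal A$ is $C^2$ with bounded first and second derivatives. We write

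$$Q(s)=\sigma(s)^\top D\mu(s)^\top D\mu(s)\,\sigma(s),\qquad q(s)=\operatorname{tr}Q(s),$$

and assume $q\ge q_0>0$. The matrix $Q$ measures how each direction of noise moves the optimal action. It may be singular.

For a discount factor $\gamma=e^{-\rho}<1$, a policy with decision times $0=t_0<t_1<\cdots$ has regret and decision count

$$\operatorname{Reg}=\mathbb E\int_0^\infty\gamma^t\,|a(t)-\mu(s(t))|^2\,dt,\qquad \operatorname{Dec}=\mathbb E\sum_i\gamma^{t_i}.$$

For example, suppose that $F=F_0(s)+B(s)a$ and the reward is $r_0(s)-|a|^2$. If the Hamilton–Jacobi–Bellman equation has a bounded smooth solution $V$ with $\mu=\frac12B^\top\nabla V$, then Itô's formula shows that $\operatorname{Reg}$ is exactly the lost return.

**Policies.** At time $t_i$, a FiGAR-C policy chooses an action and a duration. A SAR policy chooses an action and a radius $d_i>0$, and acts again at

$$t_{i+1}=\inf\{t>t_i:\|s(t)-s(t_i)\|>d_i\}\wedge(t_i+t_{\max}).$$

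Here $\|\cdot\|$ is an arbitrary fixed norm and $t_{\max}\in(0,\infty]$. All choices may be random and may depend on the past. We write $\operatorname{Reg}_{\rm SAR}(N)$ and $\operatorname{Reg}_{\rm FiGAR}(N)$ for the infimum of the regret subject to $\operatorname{Dec}\le N$. Except in Theorem 4, the state is monitored continuously.

**The price of a region.** Let $p\ne0$ be a seminorm on $\mathbb R^k$, and let $Q\neq0$ be positive semidefinite. Put

$$\tau_p=\inf\{t:p(W_t)>1\},\qquad \kappa(p,Q)=\frac{\mathbb E\int_0^{\tau_p}W_t^\top QW_t\,dt}{\frac12\operatorname{tr}Q\,(\mathbb E\tau_p)^2}.$$

The denominator is the loss of a clock with period $\mathbb E\tau_p$. Thus $\kappa$ compares the region and the clock at the same decision rate. It does not change when $p$ or $Q$ is rescaled.

We write $\zeta$ for the exit time of scalar Brownian motion from $[-1,1]$, started at $0$. Its first three moments are $1$, $5/3$ and $61/15$.

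## 4 The Price of a Safe Region

We first study one repetition (Section 4.1) and then whole policies (Section 4.2). We next allow kicks and a positive time scale (Section 4.3), and finally show how to remove the loss (Section 4.4).

### 4.1 A Single Repetition

Let $e_{\min}(Q)$ be the smallest eigenvalue of $Q$.

**Theorem 1.** *For every $k\ge1$ and every $p$ and $Q$ as above,*

$$\kappa(p,Q)\le\frac53-\frac43\,\frac{e_{\min}(Q)}{\operatorname{tr}Q}. \tag{1}$$

*Equality holds for $p(x)=|v\cdot x|$, where $v$ is an eigenvector for $e_{\min}(Q)$. The right side is also the supremum of $\kappa(p,Q)$ over norms $p$.*

We give the proof in Appendix B. Since $e_{\min}(Q)\le\operatorname{tr}Q/k$, the theorem shows exactly when the choice of norm is harmless. **Every norm is at least as good as the clock if and only if $k=1$, or $k=2$ and $Q$ is a multiple of the identity.**

The extremal region explains the constant. A slab across an irrelevant direction acts as a timer that is independent of the error and distributed as a multiple of $\zeta$. Its only defect is the randomness of its length, which costs a factor $\mathbb E\zeta^2=5/3$. The next result shows that no region is worse than this timer, for any convex loss.

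**Theorem 2.** *Let $p\neq0$ be a seminorm and let $m=\mathbb E\tau_p$.*

1. *For every convex $\varphi:[0,\infty)\to\mathbb R$, we have $\mathbb E\varphi(\tau_p)\le\mathbb E\varphi(m\zeta)$.*
2. *Let $\ell:\mathbb R^k\to[0,\infty)$ be convex with polynomial growth, and take $\zeta$ independent of $W$. Then*

$$\mathbb E\int_0^{\tau_p}\ell(W_t)\,dt\le\mathbb E\int_0^{m\zeta}\ell(W_t)\,dt.$$

*Both are equalities if $p(x)=|v\cdot x|$ and $\ell$ is constant along $v$.*

We give the proof in Appendix C. For convex losses that are homogeneous of degree $\alpha\ge1$, the sharp ratio to the clock is therefore $\mathbb E\zeta^{1+\alpha/2}$. For quartic losses it is $61/15$.

### 4.2 Learned Radii versus Learned Durations

Both methods can spend more decisions in some states than in others, and their actions affect which states are visited. The comparison survives both effects. Let $s^*$ be the trajectory under the feedback $\mu$, and put

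$$p_s(w)=\|\sigma(s)w\|,\qquad\kappa(s)=\kappa(p_s,Q(s)).$$

**Theorem 3.** *In the setting of Section 3,*

$$\lim_{N\to\infty}N\operatorname{Reg}_{\rm FiGAR}(N)=\frac12\Big(\mathbb E\int_0^\infty\gamma^t\sqrt{q(s^*(t))}\,dt\Big)^2,$$

$$\lim_{N\to\infty}N\operatorname{Reg}_{\rm SAR}(N)=\frac12\Big(\mathbb E\int_0^\infty\gamma^t\sqrt{\kappa(s^*(t))\,q(s^*(t))}\,dt\Big)^2.$$

*In particular, for every norm,*

$$\lim_{N\to\infty}\frac{\operatorname{Reg}_{\rm SAR}(N)}{\operatorname{Reg}_{\rm FiGAR}(N)}\le\frac53.$$

We give the proof in Appendix D. Both regrets are of order $1/N$. So, to reach a given small regret, SAR needs at most $5/3+o(1)$ times as many decision steps as FiGAR-C.

### 4.3 External Forces and a Positive Time Scale

Park et al. also test SAR with randomly timed external forces. We model these by an exogenous state with increments

$$X_t=s(t)-s(0)=\sigma W_t+\sum_{j\le P_t}\xi_j.$$

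Here $\sigma$ is constant, $P$ is a Poisson process, and the kicks $\xi_j$ are i.i.d. centered Gaussian vectors. These three sources of noise are independent.

The agent tracks a linear target $Ls$ with squared error, and we assume $q:=\mathbb E|LX_1|^2>0$. It holds the action $Ls(0)$ until

$$\tau=\min\big\{t\in\{\delta,2\delta,\dots\}:\ \lambda\|X_t\|+(1-\lambda)t>d\ \text{ or }\ t\ge t_{\max}\big\},$$

where $\lambda\in[0,1]$. This is the $\lambda$-SAR rule, and $\lambda=1$ gives SAR. A clock with period $m$ loses $qm^2/2$ per repetition.

**Theorem 4.** *For every $\delta>0$, every norm, and all $\lambda$, $d$ and $t_{\max}$, the mean $m=\mathbb E\tau$ is finite and*

$$\mathbb E\int_0^\tau|LX_t|^2\,dt\le\Big(2-\frac\delta m\Big)\frac{qm^2}{2}.$$

*For every norm in dimension at least two, and every ratio $\delta/m\in(0,1)$, the constant is approached by SAR.*

We give the proof in Appendix E. The worst case is now a memoryless timer, driven by kicks in an irrelevant coordinate.

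### 4.4 Removing the Loss with $\lambda$-SAR

We return to Brownian noise and continuous monitoring. After rescaling time, $\lambda$-SAR with $0<\lambda<1$ stops at

$$\tau^\varepsilon=\inf\{t:t+\varepsilon p(W_t)>1\},$$

where any $\varepsilon>0$ can be obtained by choosing $\lambda$. Define $\kappa_\varepsilon$ as $\kappa(p,Q)$ with $\tau^\varepsilon$ in place of $\tau_p$.

**Proposition 5.** *For every norm $p$ and every $Q$, as $\varepsilon\to0$,*

$$\kappa_\varepsilon=1-\frac{2\varepsilon}{\operatorname{tr}Q}\operatorname{Cov}\big(p(W_1),\,W_1^\top QW_1\big)+o(\varepsilon),$$

*and the covariance is strictly positive.*

We give the proof in Appendix F. A small weight on distance therefore always beats the clock, and $\lambda$-SAR is useful even in fully observed environments.

## 5 Examples

**A fast distractor.** Consider the environment

$$ds_j=-\sigma_j^2\tanh(s_j)\,dt+\sigma_j\,dW^j\quad(j=1,2),\qquad\sigma_1=\eta,\quad\sigma_2=1.$$

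Actions lie in the unit disc, and the reward is $-|a-(\cos s_1,\sin s_1)|^2$. Both coordinates have stationary density $\frac12\cosh^{-2}$. Normalizing by their stationary statistics therefore treats them alike.

**Proposition 6.** *For every fixed norm on $\mathbb R^2$, including $\ell_1$, the limiting ratio in Theorem 3 tends to $5/3$ as $\eta\to0$.*

We give the proof in Appendix F.

**Isotropic noise and loss.** For $Q=I$, the worst ratio is $\frac53-\frac4{3k}$. It equals $1$ in the plane and $11/9$ in three dimensions. This bounds every $\ell_p$ rule in the model of [12]. It also shows that three is the first dimension in which some norm loses to periodic sampling in that model.

**Consensus.** In the model of [13], $Q$ is a graph Laplacian and $p$ is the maximum norm. Theorem 1 bounds the cost ratio by $5/3$ for every graph and every number of agents, even with unequal thresholds.

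**An off-center region.** Symmetry cannot be dropped. For the interval $[-1,b]$, we have $\mathbb E\tau=b$ and $\mathbb E\int_0^\tau W_t^2\,dt=\mathbb EW_\tau^4/6=b(b^2-b+1)/6$. The ratio is $(b^2-b+1)/(3b)$, which is unbounded.

## 6 Conclusion

A safe region can be arbitrarily better than a clock [14]. We have shown that, in the models above, it can be only a little worse. The sharp factors are $5/3$ for diffusions and $2-\delta/m$ with Gaussian kicks, whatever the norm.

**Limitations and future directions.** Our results compare regret at equal numbers of decisions. They do not describe the course of training. Theorem 3 is asymptotic and assumes that noise moves the optimal action, so it excludes deterministic tasks. Theorem 4 is non-asymptotic but concerns an exogenous state. We do not know whether $5/3$ holds without kicks at every $\delta>0$. The proofs also use convexity of the region, which a learned distance may lack.

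## A Auxiliary Results

We use three published results. In the first two, $X$ is a centered Gaussian vector and $E$ is a closed convex set with $E=-E$. We write $\nabla^2$ for the Laplacian.

- **Anderson [1].** $\mathbb P(X+x\in E)\le\mathbb P(X\in E)$ for every $x$.
- **Hargé [9].** $\mathbb E[\ell(X);X\in E]\le\mathbb E\ell(X)\,\mathbb P(X\in E)$ for every integrable convex $\ell$.
- **Kennington [11].** If $K$ is a bounded convex domain, $\nabla^2u=-2$ in $K$, and $u=0$ on $\partial K$, then $\sqrt u$ is concave.

The event $\{\tau_p\ge t\}$ says that $p(W_r)\le1$ for all $r\le t$. Apply Hargé's inequality on increasing finite sets of times whose union is dense in $[0,t]$. Passing to the limit and integrating over $t$ gives, for convex $\ell\ge0$ of polynomial growth,

$$\mathbb E\int_0^{\tau_p}\ell(W_t)\,dt\le\int_0^\infty\mathbb E\ell(W_t)\,\mathbb P(\tau_p\ge t)\,dt. \tag{2}$$

**Lemma 7.** *If continuous processes $f_j$ converge to $p(W)$ locally uniformly in probability, then $\inf\{t:f_j(t)>1\}\to\tau_p$ in probability. The quantities $\mathbb E\tau_p$, $\mathbb E(\tau_p-r)^+$ and $\kappa(p,Q)$ are continuous in $(p,Q)$, where seminorms converge locally uniformly.*

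*Proof.* Let $\tau(r)=\inf\{t:p(W_t)>r\}$, which has the law of $r^2\tau_p$. If $|f_j-p(W)|<\eta$ on $[0,\tau(1+\eta)+1]$, the exit time of $f_j$ lies between $\tau(1-\eta)$ and $\tau(1+\eta)$. The expected gap between these times is $4\eta\,\mathbb E\tau_p$. This proves the first claim.

There is a vector $v$ with $p(x)\ge|v\cdot x|$ for all $x$ and $|v|=\max_{|x|=1}p(x)$. Hence $\tau_p$ is stochastically dominated by $\zeta/|v|^2$, and its moments are bounded locally uniformly in $p$. By the Burkholder–Davis–Gundy inequality, so are the moments of $\sup_{t\le\tau_p}|W_t|$. Uniform integrability gives the second claim. ∎

Every seminorm is a limit of norms with smooth unit spheres. By Lemma 7, it suffices to prove (1) and Theorem 2(1) for such norms. For $k\ge2$, put

$$K=\{p<1\},\qquad u(x)=\mathbb E_x\tau_p,\qquad m=u(0).$$

Then $u$ is smooth on $\overline K$, $\nabla^2u=-2$ in $K$, and $u=0$ on $\partial K$. Since $u$ is even and $\sqrt u$ is concave, $\max u=m$.

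**Lemma 8.** *In $K$,*

$$|\nabla u|^2\le4(m-u), \tag{3}$$

$$|\nabla u|^2\le-2\,x\cdot\nabla u. \tag{4}$$

*Proof.* Inequality (3) is Payne's estimate [15, 18], and we recall its proof. For $\alpha>4$, let $\Psi=|\nabla u|^2+\alpha u$.

On $\partial K$, let $\nu$ be the outer normal and $H\ge0$ the sum of the principal curvatures. We have $u_\nu<0$ and $u_{\nu\nu}=-2-Hu_\nu$. Therefore

$$\Psi_\nu=u_\nu(\alpha-4-2Hu_\nu)<0,$$

so $\Psi$ attains its maximum in the interior.

Suppose that $\nabla u\ne0$ at this point. Then $\nabla\Psi=0$ shows that $-\alpha/2$ is an eigenvalue of the Hessian of $u$. It follows that

$$\nabla^2\Psi=2|\operatorname{Hess}u|^2-2\alpha\ge\alpha^2/2-2\alpha>0,$$

which is impossible at a maximum. Thus $\nabla u=0$ there and $\Psi\le\alpha m$. Letting $\alpha\downarrow4$ proves (3).

For (4), put $y=\sqrt{m-u}$. By (3), $y$ is 1-Lipschitz on $\overline K$. Since $y(0)=0$ and $y=\sqrt m$ on $\partial K$, the set $K$ contains the open Euclidean ball of radius $\sqrt m$.

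Fix $x\in K$ with $\nabla u(x)\neq0$, and let

$$z=-y(x)\,\frac{\nabla u(x)}{|\nabla u(x)|}.$$

Then $z\in K$ and $y(z)\le|z|=y(x)$, so $u(z)\ge u(x)$. Concavity of $\sqrt u$ gives $\nabla u(x)\cdot(z-x)\ge0$. Using (3) once more,

$$-x\cdot\nabla u(x)\ge y(x)\,|\nabla u(x)|\ge\tfrac12|\nabla u(x)|^2.\qquad∎$$

## B Proof of Theorem 1

Write $\tau=\tau_p$, $m=\mathbb E\tau$, $q=\operatorname{tr}Q$ and $e=e_{\min}(Q)$. If $k=1$, then $W_\tau^2=m$, so

$$\mathbb E\int_0^\tau W_t^2\,dt=\tfrac16\mathbb EW_\tau^4=\tfrac16m^2.$$

Thus $\kappa=1/3$, as claimed.

Let $k\ge2$, and let $p$ be a smooth norm. Itô's formula gives $\tau-m=\int_0^\tau\nabla u(W_t)\cdot dW_t$. Together with the Markov property, this yields

$$\operatorname{Var}\tau=\mathbb E\int_0^\tau|\nabla u(W_t)|^2dt,\qquad\mathbb E\int_0^\tau u(W_t)\,dt=\frac{\mathbb E\tau^2}{2}=\frac{m^2+\operatorname{Var}\tau}{2}. \tag{5}$$

Integrating (3) along the path gives $\operatorname{Var}\tau\le4m^2-2(m^2+\operatorname{Var}\tau)$. Hence

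$$\operatorname{Var}\tau\le\tfrac23m^2. \tag{6}$$

The function $|x|^2u(x)$ vanishes at the origin and on $\partial K$. By (4),

$$\tfrac12\nabla^2(|x|^2u)=ku+2x\cdot\nabla u-|x|^2\le ku-|\nabla u|^2-|x|^2.$$

Dynkin's formula and (5) now give

$$2\,\mathbb E\int_0^\tau|W_t|^2dt\le km^2+(k-2)\operatorname{Var}\tau. \tag{7}$$

The matrix $Q'=Q-eI$ is positive semidefinite. Applying (2) to its quadratic form gives

$$2\,\mathbb E\int_0^\tau W_t^\top Q'W_t\,dt\le(q-ke)(m^2+\operatorname{Var}\tau). \tag{8}$$

Add $e$ times (7) to (8). Since $q\ge2e$, we may then apply (6):

$$2\,\mathbb E\int_0^\tau W_t^\top QW_t\,dt\le qm^2+(q-2e)\operatorname{Var}\tau\le\frac{5q-4e}{3}\,m^2.$$

This is (1).

For the equality case, take $p(x)=|v\cdot x|$ with $|v|=1$ and $Qv=ev$. Then $m=1$. The component along $v$ contributes $e/6$ to the loss. The other components are independent of $\tau$ and contribute $(q-e)\mathbb E\zeta^2/2=5(q-e)/6$. The sum is $(5q-4e)/6$, so equality holds. By Lemma 7, the norms $|v\cdot x|+\eta|x|$ approach this value as $\eta\to0$. ∎

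## C Proof of Theorem 2

**Part 1.** The case $k=1$ is an identity. Let $k\ge2$, take a smooth norm, and rescale so that $m=1$. Write $\tau=\tau_p$. For $\beta>0$, define the entire function

$$\psi_\beta(w)=\frac{\cosh\sqrt{2\beta w}}{\cosh\sqrt{2\beta}}.$$

It satisfies $2w\psi_\beta''+\psi_\beta'=\beta\psi_\beta$ and $\psi_\beta(1)=1$. Moreover, $\psi_\beta(y^2)$ is the Laplace transform of the exit time from $[-1,1]$, started at $y$.

We first find a positive representation of $\psi_\beta''$. Differentiating the equation twice shows that $f=\psi_\beta''$ satisfies $2wf''+5f'=\beta f$. Equivalently, $x\mapsto f(|x|^2)$ satisfies $\frac12\nabla^2f=\beta f$ on $\mathbb R^5$. Hence

$$f(w)=f(1)\,\mathbb Ee^{-\beta\chi_w}\qquad(0\le w\le1),$$

where $\chi_w$ is the exit time of five-dimensional Brownian motion from the unit ball, started at radius $\sqrt w$.

Let $\zeta'$ be the exit time from $[-1,1]$ with a uniform starting point. Then $\mathbb Ee^{-\beta\zeta'}=\tanh\sqrt{2\beta}/\sqrt{2\beta}$, so

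$$f(1)=\tfrac12\big(\beta-\psi_\beta'(1)\big)=\tfrac\beta2\big(1-\mathbb Ee^{-\beta\zeta'}\big).$$

Combining these identities gives

$$\psi_\beta''(w)=\frac12\int_0^\infty\mathbb E\big[\beta^2e^{-\beta(r+\chi_w)}\big]\,\mathbb P(\zeta'>r)\,dr. \tag{9}$$

Now let $\varphi(t)=\sum_jc_je^{-\beta_jt}$ be a finite sum with $\beta_j>0$ and $\varphi''\ge0$. Put

$$\Phi(t,w)=\sum_jc_je^{-\beta_jt}\psi_{\beta_j}(w).$$

Then $\Phi_t+\Phi_w+2w\Phi_{ww}=0$. By (9),

$$\Phi_{ww}(t,w)=\frac12\int_0^\infty\mathbb E\varphi''(t+r+\chi_w)\,\mathbb P(\zeta'>r)\,dr\ge0.$$

Before time $\tau$, the bounded process $\Phi(t,1-u(W_t))$ has drift

$$\big(\tfrac12|\nabla u|^2-2(1-u)\big)\Phi_{ww},$$

which is nonpositive by (3). Optional stopping gives

$$\mathbb E\varphi(\tau)=\mathbb E\Phi(\tau,1)\le\Phi(0,0)=\mathbb E\varphi(\zeta).$$

To reach all convex functions, put $h(r)=\mathbb E(\zeta-r)^+-\mathbb E(\tau-r)^+$. Since $\mathbb E\tau=\mathbb E\zeta$, Taylor's formula turns the last inequality into $\int_0^\infty\varphi''h\,dr\ge0$. We may take $\varphi''(r)=e^{-r}R(e^{-r})$ for any polynomial $R$ that is nonnegative on $[0,1]$. As $h$ is bounded and continuous, polynomial approximation gives $h\ge0$.

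By Lemma 7, $h\ge0$ holds for all seminorms. Together with equality of the means, this is equivalent to Part 1.

**Part 2.** The process $\ell(W_t)$ is a submartingale, so $\varphi(t)=\int_0^t\mathbb E\ell(W_r)\,dr$ is convex. The right side of (2) equals $\mathbb E\varphi(\tau_p)$, which is at most $\mathbb E\varphi(m\zeta)$ by Part 1.

In the stated equality case, $\tau_p$ has the law of $m\zeta$ and is independent of the process $\ell(W)$. ∎

## D Proof of Theorem 3

We treat both methods together. A repetition of *size* $\theta$ has duration $\theta$ for FiGAR-C and radius $\sqrt\theta$ for SAR. For FiGAR-C, put $\kappa(x)=m(x)=1$. For SAR, put $m(x)=\mathbb E\tau_{p_x}$. In both cases, let

$$g=\sqrt{\kappa q/2},\qquad I=\mathbb E\int_0^\infty\gamma^tg(s^*(t))\,dt.$$

We must show that $N\operatorname{Reg}(N)\to I^2$. Constants below may depend on the environment and the norm.

The map $x\mapsto(\sigma(x),D\mu(x))$ is Lipschitz. Its values lie in a compact set of matrix pairs on which $q\ge q_0$. By Lemma 7, $m$ and $g$ are uniformly continuous and bounded between positive constants.

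For a repetition with initial state $x$, action $a$, size $\theta$ and length $\tau$, define

$$T=\mathbb E\int_0^\tau\gamma^tdt,\qquad G=\mathbb E\int_0^\tau\gamma^tg(s(t))\,dt,\qquad A=\mathbb E\int_0^\tau\gamma^t|a-\mu(s(t))|^2dt.$$

**Step 1: small repetitions.** We claim that, as $\theta\to0$ and uniformly in $x$ and $a$,

$$T=(1+o(1))\,\theta m(x),\qquad G=(1+o(1))\,g(x)T,\qquad A\ge(1-o(1))\,G^2. \tag{10}$$

We also claim that $A=(1+o(1))G^2$ when $a=\mu(x)$.

It suffices to consider sequences with $\theta_j\to0$, $\sigma(x_j)\to\bar\sigma$ and $D\mu(x_j)\to\bar D$. We may further assume that $z_j=(a_j-\mu(x_j))/\sqrt{\theta_j}$ either converges to some $z$ or tends to infinity in norm. Put

$$Z_j(t)=\frac{s(\theta_jt)-x_j}{\sqrt{\theta_j}},\qquad Y_j(t)=\frac{\mu(s(\theta_jt))-\mu(x_j)}{\sqrt{\theta_j}}.$$

By Brownian scaling, we can realize these processes with a single Brownian motion, so that

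$$dZ_j=\sqrt{\theta_j}\,F\,dt+\sigma(x_j+\sqrt{\theta_j}Z_j)\,dW.$$

Then $Z_j\to\bar\sigma W$ and $Y_j\to\bar D\bar\sigma W$ locally uniformly in probability, and $|Y_j|\le C|Z_j|$.

The rescaled lengths $\tau_j$ converge in probability to a limit $\bar\tau$. For FiGAR-C, $\bar\tau=1$. For SAR, Lemma 7 applies and $\bar\tau$ is the exit time for the seminorm $\|\bar\sigma\,\cdot\|$. The rescaled cap $t_{\max}/\theta_j$ tends to infinity and has no effect on the limit.

We next check uniform integrability. For FiGAR-C, $\sup_{t\le1}|Y_j(t)|$ is bounded in $L^4$. For SAR, $Y_j$ is uniformly bounded before $\tau_j$. Also, $q\ge q_0$ bounds $\operatorname{tr}\sigma\sigma^\top$ from below. So for large $j$, the drift of $|Z_j|^2$ inside the unit ball is at least a positive constant. The expected exit time is then uniformly bounded over all starting points in the ball. By the Markov property, the $\tau_j$ have uniformly exponential tails.

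It follows that $T/\theta_j\to\mathbb E\bar\tau$. Uniform continuity of $g$ gives the estimate for $G$. If $z_j\to z$, then

$$\frac A{\theta_j^2}\to\mathbb E\int_0^{\bar\tau}|z-\bar D\bar\sigma W_t|^2dt=|z|^2\,\mathbb E\bar\tau+\lim_j\big(g(x_j)m(x_j)\big)^2.$$

The cross term vanishes because $\bar\tau$ is invariant under $W\mapsto-W$. If $|z_j|\to\infty$, Fatou's lemma gives $A/\theta_j^2\to\infty$. This proves both claims.

**Step 2: repetitions of any size.** We claim that there is $c>0$ such that, for all $x$, $a$ and $\theta$,

$$A\ge cT^2. \tag{11}$$

The process $Y=\mu(s)-a$ has bounded drift, and the trace of its covariance rate lies between $q_0$ and $q_1:=\sup q$. For $0<r\le1$, let $h(y)=\exp(-|y|^2/(2r^2))$. The drift of $h(Y)$ is at most

$$h(Y)\Big(\frac{C|Y|}{r^2}+\frac{q_1|Y|^2}{2r^4}-\frac{q_0}{2r^2}\Big)\le-\frac{q_0}{4r^2}+\frac{C'|Y|^2}{r^4}.$$

Here we used $1-|y|^2/(2r^2)\le h(y)\le1$ and $C|y|\le q_0/4+C^2|y|^2/q_0$.

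Apply Itô's formula to $\gamma^th(Y_t)$, which takes values in $[0,1]$. We obtain

$$C'A\ge\tfrac14q_0r^2T-r^4.$$

Since $T\le1/\rho$, we may choose $r^2=\min(q_0/8,\rho)\,T$. This proves (11).

**Step 3: stability.** Drive $s$ and $s^*$ by the same noise. The Lipschitz assumptions and Gronwall's inequality give, for each finite $t$,

$$\mathbb E\sup_{r\le t}|s(r)-s^*(r)|^2\le C_t\operatorname{Reg}.$$

Since $g$ is bounded and uniformly continuous,

$$\operatorname{Reg}\to0\quad\Longrightarrow\quad\mathbb E\int_0^\infty\gamma^tg(s(t))\,dt\to I. \tag{12}$$

**Step 4: lower bound.** Fix $\eta\in(0,1)$. By (10), there is $\theta_\eta>0$ such that $(1-\eta)G\le\sqrt A$ whenever $\theta\le\theta_\eta$.

The length of a repetition increases with its size. So (10) also gives a uniform lower bound $T\ge T_\eta>0$ for $\theta>\theta_\eta$. In that case, (11) yields $G\le CT\le C_\eta A$. Every repetition therefore satisfies

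$$(1-\eta)G\le\sqrt A+C_\eta A.$$

Consider a policy with $\operatorname{Dec}\le N$. Its decision times tend to infinity almost surely. Apply the last inequality conditionally at each $t_i$, after the action and size have been chosen. Multiply by $\gamma^{t_i}$, sum, and take expectations. The Cauchy–Schwarz inequality gives

$$(1-\eta)\,\mathbb E\int_0^\infty\gamma^tg(s(t))\,dt\le\sqrt{N\operatorname{Reg}}+C_\eta\operatorname{Reg}.$$

If $N\operatorname{Reg}$ stays bounded along a sequence with $N\to\infty$, then $\operatorname{Reg}\to0$ and (12) applies. Letting $\eta\to0$ gives $\liminf N\operatorname{Reg}(N)\ge I^2$.

**Step 5: upper bound.** At state $x$, choose $a=\mu(x)$ and $\theta=\varepsilon/(m(x)g(x))$. By Step 1, every repetition has $G=(1+o(1))\varepsilon$ and $A=(1+o(1))\varepsilon^2$, uniformly as $\varepsilon\to0$.

The discounted sum of the $G$'s has expectation at most $\sup g/\rho$. Hence $\operatorname{Dec}=O(1/\varepsilon)$, and the decision times tend to infinity. Summing over repetitions gives

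$$(1+o(1))\,\varepsilon\operatorname{Dec}=\mathbb E\int_0^\infty\gamma^tg(s(t))\,dt,\qquad\operatorname{Reg}=(1+o(1))\,\varepsilon^2\operatorname{Dec}.$$

Thus $\operatorname{Reg}\to0$. By (12), $\varepsilon\operatorname{Dec}\to I$ and $\operatorname{Reg}/\varepsilon\to I$.

Take $\varepsilon=(1+\eta)I/N$. For large $N$ the policy meets the budget, and $N\operatorname{Reg}\to(1+\eta)I^2$. Letting $\eta\to0$ proves both limits. The bound on their ratio follows from Theorem 1. ∎

## E Proof of Theorem 4

Let $K_i=\{x:\lambda\|x\|+(1-\lambda)i\delta\le d\}$ if $i\delta<t_{\max}$, and let $K_i=\emptyset$ otherwise. These sets are symmetric, convex and decreasing in $i$. We have

$$\{\tau>t\}=\{X_{i\delta}\in K_i\text{ for all }1\le i\le t/\delta\}.$$

Given the kick times, $X$ is a centered Gaussian process.

**The holding time.** Put $S_i=\mathbb P(\tau>i\delta)$, and condition on the past at time $i\delta$. To last $j$ more steps, a translate of an independent copy of $X$ must lie in $K_{i+l}\subseteq K_l$ at step $l$, for $l=1,\dots,j$. Anderson's inequality, applied given the future kick times, bounds this probability by $S_j$. Hence

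$$S_{i+j}\le S_iS_j.$$

Some $S_i$ is less than one, because either $\lambda=0$ or the unbounded vector $X_\delta$ can leave $K_1$. So $\tau$ has geometric tails. With $J=\tau/\delta$,

$$\tfrac12\mathbb E[J(J+1)]=\sum_{i,j\ge0}S_{i+j}\le\Big(\sum_{i\ge0}S_i\Big)^2=(\mathbb EJ)^2.$$

That is,

$$\mathbb E\tau^2\le2m^2-\delta m. \tag{13}$$

**The loss.** Fix $t$. Let $\Pi$ be the set of kick times in $[0,t]$, let $\nu$ be their rate, and put $f(\Pi)=\mathbb P(\tau>t\mid\Pi)$. Write $q=q_W+\nu q_\xi$, where $q_W=\mathbb E|L\sigma W_1|^2$ and $q_\xi=\mathbb E|L\xi_1|^2$. Hargé's inequality gives

$$\mathbb E\big[|LX_t|^2;\tau>t\mid\Pi\big]\le(q_Wt+q_\xi|\Pi|)\,f(\Pi).$$

Adding a kick adds an independent random shift to the path. By Anderson's inequality, $f(\Pi\cup\{r\})\le f(\Pi)$. Mecke's formula for the Poisson process then yields

$$\mathbb E\big[|\Pi|f(\Pi)\big]=\nu\int_0^t\mathbb Ef(\Pi\cup\{r\})\,dr\le\nu t\,\mathbb P(\tau>t).$$

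Therefore $\mathbb E[|LX_t|^2;\tau>t]\le qt\,\mathbb P(\tau>t)$. Integrating over $t$ bounds the loss by $q\,\mathbb E\tau^2/2$, and (13) gives the stated inequality.

**Sharpness.** Fix $m>\delta$, and choose $\nu$ with $1-e^{-\nu\delta}=\delta/m$. Let the first coordinate of $X$ be $\eta W^1$, and let $L$ select this coordinate. Let the second coordinate consist of kicks with variance $\eta^{-2}$, and let any others be zero. Take $\lambda=d=1$ and $t_{\max}=\infty$.

As $\eta\to0$, $\tau$ converges almost surely to $\tau_0$, the first grid time after the first kick. The bound $S_i\le S_1^i$ gives uniformly geometric tails for small $\eta$, so the relevant expectations converge. The time $\tau_0$ is independent of $W^1$, and $\tau_0/\delta$ is geometric with mean $m/\delta$. The ratio to the clock therefore tends to

$$\mathbb E\tau_0^2/m^2=2-\delta/m.\qquad∎$$

## F Proofs of Propositions 5 and 6

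**Proposition 5.** We have $\tau^\varepsilon\le1$ and

$$1-\tau^\varepsilon=\varepsilon p(W_{\tau^\varepsilon})\le\varepsilon\sup_{t\le1}p(W_t).$$

Hence $(1-\tau^\varepsilon)/\varepsilon\to p(W_1)$ almost surely. Dominated convergence gives

$$\mathbb E\tau^\varepsilon=1-\varepsilon\,\mathbb Ep(W_1)+o(\varepsilon),$$

$$\mathbb E\int_0^{\tau^\varepsilon}W_t^\top QW_t\,dt=\tfrac12\operatorname{tr}Q-\varepsilon\,\mathbb E\big[p(W_1)\,W_1^\top QW_1\big]+o(\varepsilon).$$

Substituting these into the definition of $\kappa_\varepsilon$ gives the expansion.

For a unit vector $v$, write $W_1=Zv+W^\perp$, where $Z$ is standard normal and independent of $W^\perp$. The function $f(z)=\mathbb Ep(zv+W^\perp)$ is even and convex, and it is unbounded because $p$ is a norm. It is therefore nondecreasing in $|z|$ and not constant. It follows that

$$\operatorname{Cov}\big(p(W_1),(v\cdot W_1)^2\big)=\operatorname{Cov}\big(f(Z),Z^2\big)>0.$$

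Summing over an eigenbasis of $Q$, weighted by the eigenvalues, proves positivity. ∎

**Proposition 6.** Here $\mu(s)=(\cos s_1,\sin s_1)$. Thus $Q=\operatorname{diag}(\eta^2,0)$ and $p_s(w)=\|(\eta w_1,w_2)\|$, and neither depends on $s$. By Theorem 3, the limiting ratio is $\kappa(p_s,\operatorname{diag}(1,0))$.

As $\eta\to0$, the seminorm $p_s$ converges to a positive multiple of $|w_2|$. Lemma 7 and the equality case of Theorem 1 give the limit $5/3$. ∎
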